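# A Short Proof of the Estimation–Efficiency Bound for Sparse Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Deng, Quaini and Yuan (2026) bound the Sharpe-ratio loss of a mean–variance investor who holds $k$ out of $N$ assets and estimates moments from $T$ returns. When the factors have strength $\zeta$, the loss is $O_p(\sqrt{k\log N/T}+N^{1-\zeta}/k)$. We give a short proof of this theorem under the same assumptions. One comparison of two portfolios controls selection and allocation errors together, and a random draw of $k$ assets controls the cost of sparsity. The only estimates we quote are tail bounds for a scalar normal and a scalar chi-squared variable. The proof gives explicit finite-sample bounds, and a brief supplement improves the first term to $k\log N/T$.

**Keywords:** Sparse portfolios; Sharpe ratio; estimation risk; approximate factor models; random sampling.

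**JEL classification:** G11, C58.

## 1 Introduction

An investor who limits the number of her holdings gives up some diversification and, in exchange, has less to estimate. How close to full efficiency can she come? Chen, Deng, Quaini and Yuan (2026), henceforth CDQY, answer this question for markets with an approximate factor structure. Let $\theta^*$ be the highest Sharpe ratio available from $N$ assets, and let $\widehat w_k$ be the $k$-asset mean–variance portfolio fitted to $T$ observations. Their main result, Theorem 3, states that

$$\theta^*-\theta(\widehat w_k)=O_p\left(\sqrt{\frac{k\log N}{T}}+\frac{N^{1-\zeta}}{k}\right),\tag{1}$$

where $\zeta\in(0,1]$ indexes the strength of the factors. A sparse rule can therefore be asymptotically efficient even if the efficient portfolio holds every asset.

The proof in CDQY, which is the only one we know of, studies the optimal portfolio on each subset of assets. That portfolio depends on an inverse covariance matrix, which must be handled three times. Selection risk is bounded through the exact law of the optimized sample Sharpe ratio, which involves a noncentral chi-squared variable. Allocation risk is bounded separately, through the covariance concentration theorem of Koltchinskii and Lounici (2017). The efficiency loss is bounded through a perturbation argument, the Woodbury identity, and a theorem of de Hoog and Mattheij (2007) on subset selection for matrices.

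This paper proves (1) with none of these tools. We work with individual portfolios, whose means are linear and whose variances are quadratic in the weights. The proof never solves for an optimal portfolio and never inverts the covariance matrix of returns.

**Preview of results.** The argument has two parts. First, the fitted portfolio has a sample Sharpe ratio at least as high as that of the best sparse portfolio in population. If sample means and variances are accurate for all sparse portfolios, this one inequality bounds the whole estimation loss. Second, no portfolio beats the factors themselves by more than the pricing errors allow, and a random $k$-asset sample of a factor-mimicking portfolio almost matches the factors. One variance calculation then bounds the efficiency loss. Appendix A contains the complete proof.

The devices we use are classical, and our contribution is to show that they suffice for (1). Comparing an empirical optimizer with a population optimizer through a uniform bound is standard. See Greenshtein and Ritov (2004) for subset selection and Fan, Zhang and Yu (2012) for portfolio risk. CDQY apply this comparison to subsets in their bound on selection risk. The covering argument is textbook material (Vershynin, 2018, Chapter 4), and CDQY also use it in their extension to dependent returns. The random draw is Maurey's empirical method (Pisier, 1981), which Shalev-Shwartz, Srebro and Zhang (2010) use to sparsify linear predictors. We apply it to a mimicking portfolio (see Huberman, Kandel and Stambaugh, 1987), with the squared-length sampling probabilities of Frieze, Kannan and Vempala (2004).

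Other recent work studies related tradeoffs for different rules. Lassance, Vanderveken and Vrins (2025) fix the portfolio size before optimizing the weights. Uematsu and Tanaka (2026) screen assets first and rely on a sparse or approximately sparse target.

Section 2 fixes notation, Section 3 states and interprets the bounds, and Section 4 closes the discussion. The proofs follow in Appendix A, and Appendix B gives the faster rate.

## 2 Framework and the Sparse Portfolio Rule

### 2.1 Framework

Excess returns $r_1,\dots,r_T$ on $N\ge2$ assets are independent $\mathcal N(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite. A portfolio $w\in\mathbb R^N$ has volatility and, if $w\neq0$, Sharpe ratio

$$\sigma(w):=\sqrt{w^\top\Sigma w},\qquad \theta(w):=\frac{w^\top\mu}{\sigma(w)}.$$

Note that $\sigma$ is a Euclidean norm. For $1\le k\le N$, call $w$ *$k$-sparse* if it has at most $k$ nonzero entries. Let $\theta_k^*$ be the largest Sharpe ratio of a nonzero $k$-sparse portfolio, and let $\theta^*:=\theta_N^*$. Since $-w$ is $k$-sparse whenever $w$ is,

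$$|w^\top\mu|\le\theta_k^*\,\sigma(w)\qquad\text{for every $k$-sparse }w.\tag{2}$$

### 2.2 The Sparse Rule and Its Losses

Write

$$\widehat\mu:=\frac1T\sum_{t=1}^T r_t,\qquad \widehat\Sigma:=\frac1T\sum_{t=1}^T(r_t-\widehat\mu)(r_t-\widehat\mu)^\top,\qquad \widehat\sigma(w):=\sqrt{w^\top\widehat\Sigma w}.$$

Given risk aversion $\gamma>0$, the investor holds a maximizer $\widehat w_k$ of

$$\widehat U(w):=w^\top\widehat\mu-\frac\gamma2\,\widehat\sigma(w)^2$$

over $k$-sparse portfolios. When $k<T$, almost surely $\widehat\mu\ne0$ and every $k\times k$ principal submatrix of $\widehat\Sigma$ is positive definite, so a maximizer exists and is nonzero. When $k\ge T$, our bounds hold with any nonzero $k$-sparse portfolio in the role of $\widehat w_k$.

Following CDQY, we split the shortfall in two:

$$\theta^*-\theta(\widehat w_k)=\underbrace{\theta_k^*-\theta(\widehat w_k)}_{\text{Estimation loss}}+\underbrace{\theta^*-\theta_k^*}_{\text{Efficiency loss}}.\tag{3}$$

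## 3 Estimation and Efficiency Losses

Theorems 1–3 and Assumptions 1–4 are numbered to match their counterparts in CDQY. In asymptotic statements, $N$ and $k$ may vary with $T$.

### 3.1 Estimation Risk

For a confidence parameter $s>0$, define

$$\varepsilon_k:=10\sqrt{\frac{k\log(9N)+s}{T}}.$$

**Theorem 1** (Estimation loss)**.** *With probability at least $1-4e^{-s}$,*

$$\theta_k^*-\theta(\widehat w_k)\le2(1+\theta_k^*)\,\varepsilon_k.\tag{4}$$

*In particular, if $\theta_k^*$ is bounded, the estimation loss is $O_p(\sqrt{k\log N/T})$.*

The quantity $\varepsilon_k$ is the accuracy with which the data reveal the mean and variance of all $k$-sparse portfolios of unit volatility. Errors are measured in units of a portfolio's own risk, so the conditioning of $\Sigma$ plays no role. The constant depends on $\theta_k^*$, as it does in CDQY's proof, and the factor model below keeps $\theta_k^*$ bounded.

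**Remark 1** (Selection and allocation)**.** CDQY write the estimation loss as a selection loss plus an allocation loss. Both are nonnegative, so (4) bounds each of them as well.

### 3.2 Efficiency Loss

We adopt the four assumptions of CDQY. As in that paper, the number of factors $L$ is fixed and the factor premia $\mu_f\in\mathbb R^L$ are bounded.

**Assumption 1** (Factor structure)**.** $\mu=\alpha+B\mu_f$ and $\Sigma=B\Sigma_fB^\top+\Sigma_0$, where $B\in\mathbb R^{N\times L}$.

**Assumption 2** (Eigenvalues)**.** The eigenvalues of the covariance matrices $\Sigma_f$ and $\Sigma_0$ lie in a fixed interval $[\underline c,\overline c]\subset(0,\infty)$.

**Assumption 3** (Factor strength)**.** For some $\zeta\in(0,1]$, the matrix $N^{-\zeta}B^\top\Sigma_0^{-1}B$ has a positive definite limit as $N\to\infty$.

**Assumption 4** (Pricing errors)**.** $\|\Sigma_0^{-1}\alpha\|_1=O(1/N)$.

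Standardize the factors by setting $F:=B\Sigma_f^{1/2}$ and $m:=\Sigma_f^{-1/2}\mu_f$, so that

$$\mu=\alpha+Fm,\qquad\Sigma=FF^\top+\Sigma_0.$$

With $\lambda:=\lambda_{\min}(F^\top F)$, define

$$\theta_f:=\|m\|_2,\qquad a:=\sqrt{\alpha^\top\Sigma_0^{-1}\alpha},\qquad\rho_k:=\frac{\overline c+\operatorname{tr}(\Sigma)/k}{\lambda}.$$

Here $\theta_f$ is the best Sharpe ratio the factors would offer if they were traded, and $a$ measures mispricing.

**Theorem 2** (Efficiency loss)**.** *Let Assumptions 1 and 2 hold, with $\lambda>0$. For every $1\le k\le N$,*

$$\frac{\theta_f}{\sqrt{1+\rho_k}}-a\;\le\;\theta_k^*\;\le\;\theta^*\;\le\;\theta_f+a.\tag{5}$$

*Under Assumptions 1–4, it follows that $\theta^*=O(1)$ and that $\theta^*-\theta_k^*=O(N^{1-\zeta}/k)$, uniformly in $k$.*

In economic terms, $\rho_k$ bounds the extra variance incurred in replicating one unit of factor risk with $k$ assets. The part $\overline c/\lambda$ covers residual risk that remains even when all assets are used. The part $\operatorname{tr}(\Sigma)/(k\lambda)$ is the price of using only $k$ of them. Total variance grows like $N$ while $\lambda$ grows like $N^\zeta$, which explains the rate.

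**Remark 2** (Weaker conditions)**.** The restriction $k\ge L$ in CDQY is unnecessary, because only one combination of the factors has to be replicated. Assumption 4 is used only to ensure that $a$ is bounded and is $O(N^{1-\zeta}/k)$. The weaker condition $\|\alpha\|_2=O(N^{-\zeta})$ would do.

### 3.3 Portfolio Complexity and Asymptotic Efficiency

Adding the two bounds gives the main theorem of CDQY.

**Theorem 3** (Total loss)**.** *Under Assumptions 1–4,*

$$\theta^*-\theta(\widehat w_k)=O_p\left(\sqrt{\frac{k\log N}{T}}+\frac{N^{1-\zeta}}{k}\right).$$

*Consequently, $\theta^*-\theta(\widehat w_k)\to0$ in probability whenever $N^{1-\zeta}\ll k\ll T/\log N$.*

**Remark 3** (Balancing the terms)**.** The two terms are equal at $k\asymp(N^{1-\zeta}\sqrt{T/\log N})^{2/3}$, the scaling proposed by CDQY. The bound there is $(N^{1-\zeta}\log N/T)^{1/3}$. Appendix B shows that, for fixed factor premia, the first term can be replaced by $k\log N/T$. The balance then moves to $k\asymp(N^{1-\zeta}T/\log N)^{1/2}$ and, when this value is feasible, the bound improves to $(N^{1-\zeta}\log N/T)^{1/2}$. Both calculations minimize upper bounds, so neither identifies the best $k$ in a given market.

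## 4 Concluding Remarks

The estimation–efficiency bound rests on two facts. Sample means and variances are uniformly accurate over sparse portfolios, and averaging $k$ independent draws divides sampling variance by $k$. Once the losses are expressed through these facts, the optimal weights and the optimal holdings never need to be described. We have treated the cardinality-constrained rule under the hypotheses of CDQY's Theorem 3. Their results on $\ell_1$ penalties and on serial dependence are separate statements, which we do not revisit.

## References

Jiaqin Chen, Geng Deng, Alberto Quaini, and Ming Yuan. The estimation–efficiency frontier in sparse portfolios. Working paper, January 14, 2026.

F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra and its Applications*, 422:349–359, 2007.

Jianqing Fan, Jingjin Zhang, and Ke Yu. Vast portfolio selection with gross-exposure constraints. *Journal of the American Statistical Association*, 107(498):592–606, 2012.

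Alan Frieze, Ravi Kannan, and Santosh Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6):1025–1041, 2004.

Eitan Greenshtein and Ya'acov Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10(6):971–988, 2004.

Gur Huberman, Shmuel Kandel, and Robert F. Stambaugh. Mimicking portfolios and exact arbitrage pricing. *The Journal of Finance*, 42(1):1–9, 1987.

Vladimir Koltchinskii and Karim Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133, 2017.

Nathan Lassance, Rodolphe Vanderveken, and Frédéric Vrins. Optimal portfolio size under parameter uncertainty. *Journal of Financial and Quantitative Analysis*, forthcoming, 2025.

Béatrice Laurent and Pascal Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338, 2000.

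Miquel Noguer i Alonso. The mathematics of heuristic portfolio optimization (HPO). arXiv:2606.12612, 2026.

Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.

Garvesh Raskutti, Martin J. Wainwright, and Bin Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10):6976–6994, 2011.

Shai Shalev-Shwartz, Nathan Srebro, and Tong Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

Yoshimasa Uematsu and Shinya Tanaka. Post-screening portfolio selection. arXiv:2604.17593, 2026.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

We use two scalar tail bounds. For $Z\sim\mathcal N(0,1)$, $Q\sim\chi_n^2$ and $x>0$,

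$$\mathbb P\big(|Z|>\sqrt{2x}\big)\le2e^{-x},\qquad\mathbb P\big(|Q-n|>2\sqrt{nx}+2x\big)\le2e^{-x}.\tag{6}$$

Both are Chernoff bounds. For the second, see Laurent and Massart (2000, Lemma 1).

**Lemma 1** (Sample moments of sparse portfolios)**.** *Let $d:=\widehat\mu-\mu$ and $M:=\widehat\Sigma-\Sigma$, and suppose $\varepsilon_k<1$. With probability at least $1-4e^{-s}$, every $k$-sparse $w$ with $\sigma(w)=1$ satisfies*

$$g(w):=\max\big\{|w^\top d|,\ |w^\top Mw|\big\}\le\varepsilon_k.$$

*Proof of Lemma 1.* Put $x:=k\log(9N)+s$, so that $1\le x\le T$. For a fixed $z$ with $\sigma(z)=1$, the returns $z^\top r_t$ are i.i.d. normal with unit variance. Hence $\sqrt T\,z^\top d\sim\mathcal N(0,1)$ and $Tz^\top\widehat\Sigma z\sim\chi^2_{T-1}$. By (6), with probability at least $1-4e^{-x}$,

$$g(z)\le\frac{2\sqrt{Tx}+2x+1}{T}\le5\sqrt{\frac xT}=\frac{\varepsilon_k}2.\tag{7}$$

For each set $A$ of $k$ assets, let $S_A$ be the sphere of portfolios supported in $A$ with $\sigma(w)=1$. Fix a maximal subset of $S_A$ whose points are more than $1/4$ apart in the norm $\sigma$, and call it the net of $A$. The balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$. Comparing $k$-dimensional volumes, the net has at most $9^k$ points. All the nets together have at most $(9N)^k$ points, so (7) holds at every one of them with probability at least $1-4e^{-s}$.

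On this event, fix $A$ and let $w$ attain $G:=\max_{S_A}g$. By maximality, some net point $z$ has $\sigma(w-z)\le1/4$. A symmetric bilinear form on a Euclidean space has the same norm as its quadratic form, so

$$|(w-z)^\top d|\le\frac G4,\qquad|w^\top Mw-z^\top Mz|=|(w-z)^\top M(w+z)|\le\frac G2.$$

Thus $G\le g(z)+G/2$, and (7) gives $G\le\varepsilon_k$. □

*Proof of Theorem 1.* Write $\varepsilon:=\varepsilon_k$. By (2), the loss never exceeds $2\theta_k^*$, which proves (4) when $\varepsilon\ge1$. Suppose $\varepsilon<1$, so that $k<T$, and work on the event of Lemma 1.

For any nonzero $k$-sparse $w$,

$$\max_{c\in\mathbb R}\widehat U(cw)=\frac{1}{2\gamma}\left(\frac{w^\top\widehat\mu}{\widehat\sigma(w)}\right)^2.$$

Hence $\widehat w_k$ maximizes $|w^\top\widehat\mu|/\widehat\sigma(w)$ over such $w$. Also $\widehat w_k^\top\widehat\mu\ge0$, because $\widehat U(\widehat w_k)\ge\widehat U(0)=0$.

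Let $\widehat u:=\widehat w_k/\sigma(\widehat w_k)$, and let $u$ be $k$-sparse with $\sigma(u)=1$ and $u^\top\mu=\theta_k^*$. Comparing the sample Sharpe ratios of $\widehat u$ and $u$ gives

$$\widehat u^\top\widehat\mu\;\ge\;\frac{\widehat\sigma(\widehat u)}{\widehat\sigma(u)}\,|u^\top\widehat\mu|\;\ge\;\sqrt{\frac{1-\varepsilon}{1+\varepsilon}}\;|u^\top\widehat\mu|\;\ge\;(1-\varepsilon)(\theta_k^*-\varepsilon).$$

Therefore

$$\theta(\widehat w_k)=\widehat u^\top\mu\ge\widehat u^\top\widehat\mu-\varepsilon\ge\theta_k^*-(2+\theta_k^*)\varepsilon,$$

which implies (4). The $O_p$ statement follows because $k\log(9N)+s\le(5+2s)\,k\log N$ for $N\ge2$. □

*Proof of Theorem 2.*

*Step 1 (upper bound).* Since $\sigma(w)^2=\|F^\top w\|_2^2+w^\top\Sigma_0w$, the Cauchy–Schwarz inequality gives, for every $w$,

$$|w^\top Fm|\le\theta_f\,\sigma(w),\qquad|w^\top\alpha|\le a\,\sigma(w).\tag{8}$$

Adding these shows that $\theta^*\le\theta_f+a$.

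*Step 2 (lower bound).* Choose a unit vector $b\in\mathbb R^L$ with $b^\top m=\theta_f$, and form the mimicking portfolio $v:=F(F^\top F)^{-1}b$. Then $F^\top v=b$, and

$$v^\top Fm=\theta_f,\qquad\|v\|_2^2=b^\top(F^\top F)^{-1}b\le\frac1\lambda,\qquad\sigma(v)^2\le1+\frac{\overline c}\lambda.$$

Draw asset $i$ with probability $p_i:=\Sigma_{ii}/\operatorname{tr}(\Sigma)$, and let $X$ be the portfolio with weight $v_i/p_i$ on that asset and zero elsewhere. Then

$$\mathbb EX=v,\qquad\mathbb E\,\sigma(X)^2=\sum_{i=1}^N\frac{v_i^2\,\Sigma_{ii}}{p_i}=\|v\|_2^2\operatorname{tr}(\Sigma).$$

The average $W$ of $k$ independent copies of $X$ is $k$-sparse, has mean $v$, and satisfies

$$\mathbb E\,\sigma(W)^2=\Big(1-\frac1k\Big)\sigma(v)^2+\frac{\|v\|_2^2\operatorname{tr}(\Sigma)}{k}\le1+\rho_k.$$

By (2) and (8), every realization of $W$ obeys

$$W^\top Fm=W^\top\mu-W^\top\alpha\le(\theta_k^*+a)\,\sigma(W).$$

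Taking expectations and using Jensen's inequality gives $\theta_f\le(\theta_k^*+a)\sqrt{1+\rho_k}$. This completes the proof of (5).

*Step 3 (orders of magnitude).* Assumption 2 gives

$$\underline c\,B^\top\Sigma_0^{-1}B\preceq B^\top B\preceq\overline c\,B^\top\Sigma_0^{-1}B.$$

By Assumptions 2 and 3, all $L$ eigenvalues of $F^\top F=\Sigma_f^{1/2}B^\top B\,\Sigma_f^{1/2}$ are therefore of exact order $N^\zeta$. Hence $\lambda\asymp N^\zeta$ and $\operatorname{tr}(\Sigma)\le\operatorname{tr}(F^\top F)+\overline cN=O(N)$. Since $k\le N$, this gives $\rho_k=O(N^{1-\zeta}/k)$.

Moreover, $\theta_f=O(1)$, and $a\le\sqrt{\overline c}\,\|\Sigma_0^{-1}\alpha\|_1=O(1/N)$ by Assumption 4. Now (5) and the inequality $(1+\rho)^{-1/2}\ge1-\rho/2$ yield $\theta^*=O(1)$ and

$$\theta^*-\theta_k^*\le\tfrac12\,\theta_f\,\rho_k+2a=O\big(N^{1-\zeta}/k\big).\qquad\square$$

*Proof of Theorem 3.* Theorem 2 bounds the efficiency loss in (3) and shows that $\theta_k^*\le\theta^*=O(1)$. Theorem 1 then bounds the estimation loss. Both bounds tend to zero when $N^{1-\zeta}\ll k\ll T/\log N$. □

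## B A Faster Rate

Nothing in this appendix is needed for Theorems 1–3. We combine the results above with two known ideas. One is the basic inequality used to analyze sparse least squares (see Raskutti, Wainwright and Yu, 2011). The other is that the Sharpe ratio is proportional to the cosine of the angle to the tangency portfolio, so that losses near that portfolio are of second order (see, e.g., Noguer i Alonso, 2026, Section 3.3).

**Theorem 4** (Faster estimation rate)**.** *Let Assumptions 1–4 hold, with $\mu_f$ not depending on $N$. Then*

$$\theta^*-\theta(\widehat w_k)=O_p\left(\frac{k\log N}{T}+\frac{N^{1-\zeta}}{k}\right).$$

*Proof of Theorem 4.* If $\mu_f=0$, the loss is at most $2\theta^*\le2a=O(1/N)$, and we are done. Otherwise, (5) with $k=N$ shows that $\theta^*$ is bounded away from zero and infinity for large $N$.

Let $k':=\min\{2k,N\}$ and $\varepsilon:=\varepsilon_{k'}$. If $\varepsilon>1/2$, the loss is at most $2\theta^*\le8\theta^*\varepsilon^2$. Suppose then that $\varepsilon\le1/2$, and work on the event of Lemma 1 at sparsity $k'$. Since $\gamma$ only rescales $\widehat w_k$, we may take $\gamma=1$.

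Put $w_*:=\Sigma^{-1}\mu$, so that $\sigma(w_*)=\theta^*$. Expanding the square shows that

$$\sigma(\theta^*z-w_*)^2=2\theta^*\big(\theta^*-\theta(z)\big)\qquad\text{whenever }\sigma(z)=1.\tag{9}$$

Take $u$ and $\widehat u$ as in the proof of Theorem 1, and set

$$y:=\theta^*u,\qquad h:=\widehat w_k-y,\qquad D:=\sigma(y-w_*).$$

By (9), $D^2=2\theta^*(\theta^*-\theta_k^*)$. The vectors $h$ and $y$ are supported in a common set of $k'$ assets, on which the bilinear form $M$ has norm at most $\varepsilon$. The inequality $\widehat U(y+h)\ge\widehat U(y)$ therefore gives

$$\begin{aligned}\tfrac14\sigma(h)^2\le\tfrac12\widehat\sigma(h)^2&\le h^\top(\widehat\mu-\widehat\Sigma y)\\&=h^\top\Sigma(w_*-y)+h^\top d-h^\top My\\&\le\sigma(h)\big[D+(1+\theta^*)\varepsilon\big].\end{aligned}$$

Hence $\sigma(\widehat w_k-w_*)\le\sigma(h)+D\le5D+4(1+\theta^*)\varepsilon$. Replacing $\widehat w_k$ by $\theta^*\widehat u$ at most doubles this distance, because

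$$\sigma(\theta^*\widehat u-\widehat w_k)=|\sigma(w_*)-\sigma(\widehat w_k)|\le\sigma(\widehat w_k-w_*).$$

Applying (9) to $\widehat u$, we obtain

$$\theta^*-\theta(\widehat w_k)\le\frac{\big[10D+8(1+\theta^*)\varepsilon\big]^2}{2\theta^*}\le200\,(\theta^*-\theta_k^*)+\frac{64(1+\theta^*)^2}{\theta^*}\,\varepsilon^2.$$

Theorem 2 bounds the first term, and $\varepsilon^2=O(k\log N/T)$ for each fixed $s$. □
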